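\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\CPS}{C_{\mathrm{PS}}}

\begin{document}
\title{A Short Proof of the Asymptotic Capacity of Private Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private search, $N$ non-colluding servers hold copies of a long sequence of i.i.d. records, uniform over an alphabet of size $K$. A user wants to learn which records lie in a set of $M$ alphabet values, and each server must learn nothing about that set. Chen, Wang and Jafar showed that the capacity of this problem tends to $1-1/N$ as $K\to\infty$, even if $M$ grows with $K$. A short, self-contained proof of their theorem is given here. It treats all $1\le M<K$ by one argument, and needs neither a recursive converse nor an explicit construction of search sets. The converse combines a cut-set bound with a second-moment calculation showing that randomly chosen searches have nearly independent results. It also shows that the capacity exceeds $1-1/N$ by $O(1/\log\log K)$, uniformly in $M$ and $N$.
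\end{abstract}

\section{Introduction}
A search request tells a server what the user cares about. Private search, formulated by Chen, Wang and Jafar \cite{CWJ}, asks how much download it takes to keep this information hidden. Each of $N$ non-colluding servers stores the same $L$ records, drawn independently and uniformly from an alphabet of $K$ letters. The user has a secret set of $M$ letters and wants the positions of the records that belong to it. The search is called exact if $M=1$ and approximate if $M>1$. The capacity is the best possible ratio of the entropy of the search result to the expected download, in the limit $L\to\infty$. The main theorem of \cite{CWJ} says that the capacity converges to $1-1/N$ as $K\to\infty$, for exact and approximate search alike. The purpose of this paper is to prove that theorem more simply.

The problem is a form of private information retrieval (PIR) \cite{CGKS} in which the messages are the possible search results. For $\mu$ independent messages, Sun and Jafar \cite{SJ_PIR} found the capacity $(1+1/N+\cdots+1/N^{\mu-1})^{-1}$, using a recursive converse. They also showed that the rate $1-1/N$ is achievable for messages of equal entropy, however they depend on each other \cite{SJ_PC}. The difficulty in private search is therefore the converse. Search results are in general dependent, and their dependence has to be shown to be small relative to their entropy per record, which itself vanishes when $M/K$ tends to $0$ or $1$.

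The converse in \cite{CWJ} has three stages. The recursion of \cite{SJ_PIR} is first extended to PIR with dependent messages (DPIR). A limiting argument then turns the resulting series into a sufficient condition on a sequence of messages. Finally, that condition is verified separately for $M=1$, for $M=o(K)$ and for $M=\Omega(K)$. The last case uses nested partitions of the alphabet, with rounding errors tracked through every cell. The journal version \cite{CWJ_J}, which adds search and storage models that are not considered here, is also based on the asymptotics of the DPIR converse. The same converse underlies later bounds for private nonlinear computation \cite{OLRK}. We know of no other route to the theorem, and our detailed comparisons refer to \cite{CWJ}.

We replace the three stages by two observations. First, privacy allows one answer of the busiest server to be reused for $t$ different searches. Each additional search then costs at most a fraction $1-1/N$ of the total download (Theorem~\ref{thm:cut}). Second, if $\ln K\ge 2^t$, then $t$ random searches carry on average at least $t-1$ times the entropy of a single search, for every $1\le M<K$ (Theorem~\ref{thm:random}). Comparing the two bounds the capacity by $1-1/N+1/(t-1)$ (Theorem~\ref{thm:main}).

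Both observations adapt known ideas. Blackburn, Etzion and Paterson \cite[Sec.~2.1]{BEP} fix the query of one server and vary the requested message in order to bound the worst-case download of ordinary PIR. Theorem~\ref{thm:cut} is an entropy version of their counting argument that allows dependent messages; a related cut-set bound appears in \cite{Tian}. The calculation behind Theorem~\ref{thm:random} is the standard $\chi^2$ bound on the bias of empirical entropy \cite[Prop.~1]{Paninski}, with negative correlation in place of independence. Our contribution is to choose the search sets at random and to show that these two elementary estimates then give the whole converse. Achievability (Theorem~\ref{thm:ach}) is known, and is proved here for completeness. Apart from basic entropy inequalities, the only result used without proof is the lossless source coding theorem.

{\it Notation:} We write $[Z]=\{1,\ldots,Z\}$ and $X_{[Z]}=(X_1,\ldots,X_Z)$. The integers modulo $N$ are denoted $\mathbb{Z}_N$, and $\sim$ denotes equality in distribution. Entropies are in bits, $\log$ has base $2$, $\ln$ has base $e$, and $H_2$ is the binary entropy function. A term $o(L)$ refers to $L\to\infty$ with all other parameters fixed.

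\section{Problem Statement}
We use the model of \cite{CWJ}.

\subsection{Dependent Private Information Retrieval (DPIR)}
Let $(w_1,\ldots,w_\mu)$ be a random tuple with finitely many values. The messages $W_1,\ldots,W_\mu$ are strings of length $L$ such that the tuples $(W_1(l),\ldots,W_\mu(l))$, $l\in[L]$, are independent copies of $(w_1,\ldots,w_\mu)$. All $N$ servers know all messages.

To obtain $W_\theta$, the user sends a random query $Q_n^{[\theta]}$ to server $n$ and receives an answer $A_n^{[\theta]}$. The user has no prior knowledge of the messages, and an answer is determined by the query and the messages:
\begin{equation}
I(Q_{[N]}^{[\theta]};W_{[\mu]})=0,\qquad
H(A_n^{[\theta]}\mid Q_n^{[\theta]},W_{[\mu]})=0. \label{eq:model}
\end{equation}
The probability of decoding $W_\theta$ incorrectly must vanish as $L\to\infty$, so Fano's inequality gives
\begin{equation}
\text{[Correctness]}\quad
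H(W_\theta\mid A_{[N]}^{[\theta]},Q_{[N]}^{[\theta]})=o(L). \label{eq:correct}
\end{equation}
The view of each server $n$ must have the same distribution for any two requests $\theta,\theta'$:
\begin{equation}
\text{[Privacy]}\quad
(Q_n^{[\theta]},A_n^{[\theta]},W_{[\mu]})\sim(Q_n^{[\theta']},A_n^{[\theta']},W_{[\mu]}). \label{eq:privacy}
\end{equation}

Let $D_n$ be the expected length in bits of the answer of server $n$, which by \eqref{eq:privacy} does not depend on $\theta$. The total download is $D=D_1+\cdots+D_N$. As usual,\footnote{This holds when the possible answers to each query are prefix-free. If the length of an answer may itself carry information, then \eqref{eq:length} gains an additive $O(\log(D+2))$. At any positive rate this term is $o(L)$, and the capacity bounds below are unchanged.}
\begin{equation}
H(A_n^{[\theta]}\mid Q_n^{[\theta]})\le D_n. \label{eq:length}
\end{equation}
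A rate $R$ is achievable if there is a sequence of such schemes with $L\min_m H(w_m)/D\ge R$ for all large $L$. The capacity is the supremum of the achievable rates.

\subsection{Private Search}
The records $\Delta_1,\ldots,\Delta_L$ are independent and uniform on an alphabet $\mathcal U$ of size $K$. Fix $1\le M<K$, and list the $M$-element subsets of $\mathcal U$ as $S_1,\ldots,S_\mu$, where $\mu=\binom KM$. Private search is the DPIR problem in which $W_m(l)=1$ if $\Delta_l\in S_m$, and $W_m(l)=0$ otherwise. Thus $w_m$ indicates whether a uniformly random letter lies in $S_m$. Every $w_m$ has the same entropy,
\begin{equation}
h\triangleq H_2(p)>0,\qquad\text{where } p\triangleq M/K.
\end{equation}
We write $\CPS(K,M,N)$ for the capacity of this problem.

\section{Results}
We state the three ingredients and then the main theorem. Section~\ref{sec:proofs} contains the proofs.

\subsection{A Cut-Set Converse for DPIR}
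\begin{theorem}\label{thm:cut}
Fix $t\ge1$ and indices $m_1,\ldots,m_t\in[\mu]$, not necessarily distinct. Every sequence of DPIR schemes satisfies
\begin{equation}
LH(w_{m_1},\ldots,w_{m_t})\le D+(t-1)\Big(1-\frac1N\Big)D+o(L). \label{eq:cut}
\end{equation}
\end{theorem}
The messages enter \eqref{eq:cut} only through one joint entropy, so there is no need to order them or to estimate their conditional entropies one at a time.

\subsection{A Known Achievable Rate for DPIR}
\begin{theorem}[\cite{SJ_PC}]\label{thm:ach}
If $H(w_m)=h>0$ for all $m\in[\mu]$, then the capacity of DPIR is at least $1-1/N$.
\end{theorem}

\subsection{Nearly Independent Searches}
\begin{theorem}\label{thm:random}
Consider private search with $1\le M<K$, and let $t\ge1$ be an integer with $2^t\le\ln K$. There are $m_1,\ldots,m_t\in[\mu]$ such that
\begin{equation}
H(w_{m_1},\ldots,w_{m_t})\ge(t-1)h. \label{eq:random}
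\end{equation}
\end{theorem}
One argument covers every $M$ because random search sets fall short of the entropy $th$ by $O(2^t/K)$ on average, whereas $h$ is never smaller than $(\log K)/K$.

\subsection{Asymptotic Capacity of Private Search}
\begin{theorem}\label{thm:main}
Let $N\ge1$ and $1\le M<K$. For every integer $t\ge2$ with $2^t\le\ln K$,
\begin{equation}
1-\frac1N\le \CPS(K,M,N)\le 1-\frac1N+\frac1{t-1}. \label{eq:main}
\end{equation}
In particular, for any $M=M(K)$ with $1\le M(K)<K$,
\begin{equation}
\lim_{K\to\infty}\CPS(K,M,N)=1-\frac1N. \label{eq:limit}
\end{equation}
\end{theorem}
The limit \eqref{eq:limit} is Theorem~4 of \cite{CWJ}, for both exact and approximate search. We do not claim that the rate of convergence in \eqref{eq:main} is sharp. For exact search, the recursive bound of \cite{CWJ} gives much better numerical values.

\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:cut}}
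Choose a server $n$ with $D_n\ge D/N$. By \eqref{eq:model}, once $Q_n^{[\theta]}$ is given, the other queries are independent of the messages, and hence of $(W_\theta,A_n^{[\theta]})$. So for every $\theta$,
\begin{align}
&H(W_\theta\mid A_n^{[\theta]},Q_n^{[\theta]})
 =H(W_\theta\mid A_n^{[\theta]},Q_{[N]}^{[\theta]})\nonumber\\
&\qquad\le\sum_{j\ne n}H(A_j^{[\theta]}\mid Q_j^{[\theta]})
 +H(W_\theta\mid A_{[N]}^{[\theta]},Q_{[N]}^{[\theta]})\nonumber\\
&\qquad\le D-D_n+o(L), \label{eq:residual}
\end{align}
where the last step uses \eqref{eq:length} and \eqref{eq:correct}. By privacy \eqref{eq:privacy}, the left-hand side equals $H(W_\theta\mid A,Q)$ for the single pair $(A,Q)=(A_n^{[1]},Q_n^{[1]})$. Since $Q$ is independent of the messages,
\begin{align*}
LH(w_{m_1},\ldots,w_{m_t})
&=H(W_{m_1},\ldots,W_{m_t}\mid Q)\\
&\le H(A\mid Q)+\sum_{i=1}^tH(W_{m_i}\mid A,Q)\\
&\le D_n+t(D-D_n)+o(L)\\
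&=D+(t-1)(D-D_n)+o(L).
\end{align*}
Now \eqref{eq:cut} follows from $D-D_n\le(1-1/N)D$. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:ach}}
We compress the messages and apply a standard PIR scheme. The scheme goes back to \cite{CGKS,SRR}, and the indexing modulo $N$ follows \cite{TSC}. The claim is trivial for $N=1$, so let $N\ge2$ and $\epsilon>0$.

The source coding theorem \cite[Ch.~3]{CT} says that $L$ i.i.d. symbols of entropy $h$ can be encoded into $\lceil L(h+\epsilon)\rceil$ bits with error probability tending to $0$. Encode each $W_m$ in this way. Pad the result with zeros and cut it into blocks $X_m(1),\ldots,X_m(N-1)$ of $b=\lceil L(h+\epsilon)/(N-1)\rceil$ bits each. Let $X_m(0)$ be the zero block.

A server answers a query $r\in\mathbb Z_N^\mu$ with the bitwise sum $\bigoplus_{m}X_m(r_m)$. The user draws $q$ uniformly from $\mathbb Z_N^\mu$ and sends $q+ne_\theta$ to server $n$, where $e_\theta$ is the $\theta$th unit vector. Whatever $\theta$ is, each query is uniform and independent of the messages, so \eqref{eq:privacy} holds. The answers are
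\begin{equation*}
A_n^{[\theta]}=X_\theta(q_\theta+n)\oplus Z,\qquad
Z=\bigoplus_{m\ne\theta}X_m(q_m).
\end{equation*}
As $n$ runs over $[N]$, the index $q_\theta+n$ runs over $\mathbb Z_N$. The answer with index $0$ is $Z$, and adding it to the other answers reveals every block $X_\theta(1),\ldots,X_\theta(N-1)$. The rate $Lh/(Nb)$ tends to $(1-1/N)h/(h+\epsilon)$, and $\epsilon$ is arbitrary. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:random}}
Draw $m_1,\ldots,m_t$ independently and uniformly from $[\mu]$. The \emph{pattern} of a letter is the vector in $\{0,1\}^t$ that records which of $S_{m_1},\ldots,S_{m_t}$ contain it. Let $P(y)$ be the fraction of letters with pattern $y$. For each outcome of the draw, $P$ is the distribution of $(w_{m_1},\ldots,w_{m_t})$. Let $\pi$ be the distribution of $t$ independent Bernoulli$(p)$ bits.

Under $P$, each coordinate is exactly Bernoulli$(p)$, so $-\sum_yP(y)\log\pi(y)=th$. Using $\ln x\le x-1$, we get
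\begin{align}
th-H(P)&=\sum_yP(y)\log\frac{P(y)}{\pi(y)}\nonumber\\
&\le\Big(\sum_y\frac{P(y)^2}{\pi(y)}-1\Big)\log e. \label{eq:chi}
\end{align}

A given letter has pattern $y$ with probability $\pi(y)$. Two distinct letters both lie in $S_{m_i}$ with probability $\frac MK\cdot\frac{M-1}{K-1}\le p^2$, and likewise both lie outside it with probability at most $(1-p)^2$. The $t$ sets are independent, so both letters have pattern $y$ with probability at most $\pi(y)^2$. Since $K^2P(y)^2$ counts the ordered pairs of letters, equal or distinct, that both have pattern $y$,
\begin{equation}
\mathbb E\big[P(y)^2\big]\le\frac{\pi(y)}K+\pi(y)^2. \label{eq:second}
\end{equation}
Take expectations in \eqref{eq:chi} and apply \eqref{eq:second} to each of the $2^t$ patterns. As $2^t\le\ln K$ and $1/K\le p\le1-1/K$,
\begin{equation*}
th-\mathbb E\big[H(P)\big]\le\frac{2^t\log e}K\le\frac{\log K}K\le H_2\Big(\frac1K\Big)\le h.
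\end{equation*}
Hence $H(P)\ge(t-1)h$ for at least one outcome of the draw. \hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}
The lower bound in \eqref{eq:main} is Theorem~\ref{thm:ach}. For the upper bound, let $R>0$ be achievable, so that $D\le Lh/R$ for all large $L$. Apply Theorem~\ref{thm:cut} to the indices given by Theorem~\ref{thm:random}, which do not depend on $L$:
\begin{equation*}
(t-1)Lh\le\Big[1+(t-1)\Big(1-\frac1N\Big)\Big]\frac{Lh}R+o(L).
\end{equation*}
Multiplying by $R/((t-1)Lh)$ and letting $L\to\infty$ gives $R\le1-1/N+1/(t-1)$. Finally, for large $K$ take $t=\lfloor\log(\ln K)\rfloor$. The two sides of \eqref{eq:main} then differ by $O(1/\log\log K)$, uniformly in $M$ and $N$, and \eqref{eq:limit} follows. \hfill$\blacksquare$

\section{Conclusion}
We reproved that the asymptotic capacity of exact and approximate private search is $1-1/N$. The converse reuses one server's answer for several searches and chooses those searches at random. This removes the recursion, the interchange of a limit with a series, the case distinction on $M$ and the rounding analysis of the original proof. The argument does not decide the restricted problem raised in \cite{CWJ}, where the search sets are cyclic intervals of length $\lfloor K/2\rfloor$. Neighboring letters are positively correlated in that family, so the proof of \eqref{eq:second} does not apply to it.

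\end{document}
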